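# The Value of Knowing the Target: How Much Faster Can Target–Aware Bayesian Inference Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Target–aware Bayesian inference rests on the premise that approximating the posterior first, and computing expectations afterwards, is wasteful when the target function is known. We determine how large this waste can be at the level of convergence rates. We count only likelihood evaluations, let the target range over the unit ball of a function space, and choose it independently of the likelihood. Suppose some target–aware algorithm has mean squared error $N^{-\beta}$ after $N$ evaluations, at points that can be specified with $N^{o(1)}$ bits. We prove that, for every prior and every family of likelihoods with uniformly bounded posterior expectations, a posterior approximation built without the target achieves $N^{-\alpha+o(1)}$, where
$$\frac1\alpha=\frac1\beta+\frac1{\beta-\gamma}.$$
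Here $\gamma\in[0,1]$ depends only on the geometry of the target class, and we require $\beta>\gamma$. For bounded targets $\gamma=0$, so knowing the target can at most double the rate exponent. We show that this law is sharp for $L^q$ targets whenever $q>1$ and $\beta\ge2$. In particular, there is a model with bounded targets and two-valued likelihoods in which, up to factors $N^{o(1)}$, target–aware inference converges as $1/N^2$ and the best posterior approximation as $1/N$. Independence is essential: if the target may depend on the likelihood, the gap can widen to $1/N$ against a superpolynomial rate.

**Keywords:** Bayesian inference, Monte Carlo methods, target–aware inference, information-based complexity, minimax rates

## 1. Introduction

Most Bayesian computations end in a posterior expectation $\mathbb E_{p(x|y)}[f(x)]$. The usual route is to build an approximation $\hat\pi$ of the posterior without reference to $f$, and then report $\hat\pi(f)$. Rainforth et al. (2020) argued that this pipeline is inefficient when $f$ is available beforehand. Their target–aware Bayesian inference (TABI) framework beats the optimal self-normalized importance sampling (SNIS) estimator, and its adaptive version can improve the mean squared error (MSE) from order $1/N$ to order $1/N^2$.

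These results compare particular estimators, which leaves the underlying question open: *how much is knowledge of the target itself worth?* A better posterior approximation might always close the gap. Alternatively, some models might admit very fast target–aware estimators and no good posterior approximation at all. To decide, we must compare the best algorithm that sees $f$ with the best algorithm that does not.

We make this comparison with cost measured in likelihood evaluations and targets ranging over a norm ball. There are three results.

First, any target–aware algorithm can be converted into a target–unaware one (Theorem 1). The target must be independent of the likelihood, and the overhead includes the number of bits needed to specify an evaluation point. When that number is $N^{o(1)}$, an MSE exponent $\beta>\gamma$ becomes
$$\alpha=\frac{\beta(\beta-\gamma)}{2\beta-\gamma}.\tag{1}$$
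One can take $\gamma=0$ for bounded targets and Hilbert balls, $\gamma=2/q-1$ for $L^q$ balls with $1\le q<2$, and $\gamma=1$ for any norm. No smoothness or convexity is assumed of the likelihoods.

Second, (1) cannot be improved for $L^q$ targets with $1<q\le\infty$ and $\beta\ge2$ (Theorem 4). Knowledge of the target can therefore turn $1/N$ into $1/N^2$ against *all* competitors, even with bounded targets, bounded likelihoods, and known evidence. The models that show this are combinatorial constructions. They establish the limit of what is possible, and need not be typical of applications.

Third, no polynomial relation survives if the target is chosen in light of the likelihood (Theorem 7).

Section 2 sets up the problem. Section 3 gives the conversion and discusses related work, Section 4 shows that it is optimal, and Section 5 treats likelihood-dependent targets.

## 2. Background

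### 2.1. Problem Setting

Let $p$ be a prior on $\mathcal X$. Let $\mathcal L$ be a family of likelihoods $L:\mathcal X\to[0,\infty)$ with $0<\int L\,dp<\infty$, such as the functions $p(y|\cdot)$ for different data sets $y$. Write $\pi_L$ for the posterior and
$$\mu_L(f):=\frac{\int fL\,dp}{\int L\,dp}.$$
Targets belong to a real vector space $\mathcal E$ of functions, with seminorm $\|\cdot\|$ and unit ball $\mathcal F$. We assume throughout that, for some $D<\infty$,
$$|\mu_L(f)|\le D\|f\|\qquad\text{for all }L\in\mathcal L,\ f\in\mathcal E.$$
By *bounded targets* we mean that $\mathcal F$ consists of all measurable $f$ with $|f|\le1$. In that case $D=1$ works for every $\mathcal L$.

An algorithm knows $p$, $\mathcal L$ and $\mathcal F$. It may evaluate $L$ at up to $N$ points of a set $G\subseteq\mathcal X$, chosen adaptively and at random. All other computation is free. A *target–aware* algorithm is given $f$ and returns a number $\hat\mu$. A *target–unaware* algorithm is not given $f$ and returns a probability measure $\hat\pi$. Their optimal errors are
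$$A(N,G):=\sup_{\nu,\rho}\,\inf_{\text{aware}}\mathbb E\big[(\hat\mu-\mu_L(f))^2\big],\qquad U(N,G):=\sup_{\nu,\rho}\,\inf_{\text{unaware}}\mathbb E\big[(\hat\pi(f)-\mu_L(f))^2\big].$$
Here $L\sim\nu$ and $f\sim\rho$ are independent, and $\nu,\rho$ range over finitely supported distributions on $\mathcal L$ and $\mathcal F$. This matches the amortized setting of Goliński et al. (2019), where data sets and targets are drawn independently, except that we take the least favorable distributions. We write $U(N):=U(N,\mathcal X)$. Any worst-case MSE bound for a target–aware estimator also bounds $A$.

### 2.2. Beliefs about the Likelihood

We call the conditional law of $L$, given an algorithm's history, its *belief*. Three elementary facts will be used repeatedly.

1. After evaluating $L$ on a set $S$, the belief is $\nu_{L,S}:=\nu(\,\cdot\mid L'|_S=L|_S)$, however $S$ was chosen. Indeed, once the algorithm's random inputs are fixed, $L'$ produces the same history as $L$ exactly when the two agree on $S$.
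2. The probability measure $\mathbb E[\pi_L\mid\text{history}]$ minimizes the MSE for all $f$ at once. Thus $A$ and $U$ differ only in whether $f$ may influence the evaluation points.
3. A point matters only through the partition it induces on the support of $\nu$. There are thus finitely many essentially different deterministic strategies, so the infima are attained and can be selected measurably. By homogeneity, under any belief, any $F\in\mathcal E$ can be estimated with MSE at most $A(N,G)\|F\|^2$.

### 2.3. The Geometry of the Target Class

For independent standard normal variables $g_i$, define
$$\tau(k):=\sup_{f_1,\dots,f_k\in\mathcal F}\ \frac1k\,\mathbb E\Big\|\sum_{i=1}^kg_if_i\Big\|^2.$$
This is a squared type-2 constant on $k$ vectors (Ledoux and Talagrand, 1991). The triangle inequality gives $\tau(k)\le k$, and $\tau(k)\le1$ in a Hilbert space. In $L^q(p)$ with $q<\infty$, Jensen's inequality (for $q\ge2$) or Minkowski's integral inequality (for $q\le2$) bounds the expectation by $C_q\|(\sum_if_i^2)^{1/2}\|_q^2$. Hence
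$$\tau(k)\le C_q\,k^{\gamma},\qquad\gamma=\max(2/q-1,\,0).\tag{2}$$
Smaller values of $q$ admit targets that are more concentrated on rare events.

## 3. How Much Can Target–Awareness Help?

### 3.1. What the SNIS Bound Leaves Open

The optimal SNIS variance (Hesterberg, 1988) constrains the form of an estimator, and it can be beaten without knowing the target. Given a surrogate $\hat L$ and independent draws $x_i\sim p$, the quantity
$$\int f\hat L\,dp+\frac1N\sum_{i=1}^Nf(x_i)\big(L(x_i)-\hat L(x_i)\big)$$
is unbiased for $\int fL\,dp$. For every $|f|\le1$ its variance is at most $\|L-\hat L\|_2^2/N$, and no evaluation point depends on $f$. A rate faster than $1/N$ is therefore not in itself evidence that target–awareness has helped.

### 3.2. From Estimators to Posterior Approximations

The idea of our conversion is to run the target–aware algorithm on random mixtures of many targets. It can choose among only a limited number of sets of evaluation points. If it usually succeeds, then one such set must serve most directions in the mixture at once. The exceptional directions span a space of low dimension, which we then estimate directly.

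**Theorem 1** *Let $G$ be finite and nonempty, let $0<\varepsilon<D^2$, and let $n,m,k$ be positive integers with*
$$A(n,G)\le\varepsilon,\qquad\tau(k)\,A(m,G)\le\varepsilon,\qquad k\ge25\,m\log(1+|G|).$$
*Then, with $J:=\lceil3\log(D^2/\varepsilon)\rceil$,*
$$U(2knJ^2,G)\le306\,\varepsilon.$$
*For bounded targets, the second condition may be replaced by the existence of $\delta\in(0,1)$ with $A(m,G)\le\delta$ and $2\delta(1+2\log(1/\delta))\le\varepsilon$.*

**Proof** For a belief $\nu$, put $|f|_\nu^2:=\mathrm{Var}_{L\sim\nu}[\mu_L(f)]$. Say that $\nu$ *compresses* $\rho$ if some subspace $V\subseteq\mathcal E$ of dimension at most $k$ satisfies
$$\rho\Big\{f:\min_{v\in V}|f-v|_\nu^2\le100\,\varepsilon\Big\}\ge\frac12.$$
Let $F:=\sum_{i=1}^kg_if_i$, where the $f_i\sim\rho$ and $g_i\sim\mathcal N(0,1)$ are independent.

*Step 1: without compression, $|F|_\nu$ is rarely small.* Suppose $\nu$ does not compress $\rho$. Let $\Gamma$ be the Gram matrix of $f_1,\dots,f_k$ for $|\cdot|_\nu$, and let $d_i$ be the distance of $f_i$ from the span of its predecessors. With $s:=3/(100\varepsilon)$,
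$$\mathbb E\big[e^{-s|F|_\nu^2/2}\,\big|\,f_1,\dots,f_k\big]=\det(I+s\Gamma)^{-1/2}\le\prod_{i=1}^k(1+sd_i^2)^{-1/2}.$$
The inequality holds because $I+s\Gamma$ is the Gram matrix of the vectors $(e_i,\sqrt s f_i)$, each of which has squared distance at least $1+sd_i^2$ from the span of its predecessors.

Given $f_1,\dots,f_{i-1}$, we have $sd_i^2>3$ with probability at least $1/2$. Each factor therefore has conditional mean at most $3/4$, and Markov's inequality gives
$$\mathbb P\big(|F|_\nu^2\le8k\varepsilon\big)\le e^{0.12k}(3/4)^k\le e^{-k/6}.\tag{3}$$

*Step 2: one run produces compression with probability at least $3/4$.* Now let $\nu$ and $\rho$ be arbitrary, and draw $F$ independently of $L\sim\nu$. With $m$ evaluations we can estimate $\mu_L(F)$ with MSE at most $A(m,G)\,\mathbb E\|F\|^2\le k\varepsilon$.

Under the alternative condition for bounded targets, we first clip $F$ at $\pm a\sqrt k$, where $a^2=2\log(1/\delta)$. By Jensen's inequality, clipping changes $\mu_L(F)$ in mean square by at most
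$$k\,\mathbb E(|g_1|-a)_+^2\le ke^{-a^2/2}=k\delta.$$
The total MSE is then at most $2k\delta(1+a^2)\le k\varepsilon$ as well.

Let $S$ be the set of evaluated points. No estimate has smaller MSE than the conditional mean, so $\mathbb E|F|^2_{\nu_{L,S}}\le k\varepsilon$. Thus $|F|^2_{\nu_{L,S}}\le8k\varepsilon$ with probability at least $7/8$.

For each fixed $L$, there are at most $(1+|G|)^m\le e^{k/25}$ beliefs $\nu_{L,S'}$ with $S'\subseteq G$ and $|S'|\le m$. This list does not depend on $F$. By (3), the probability that some non-compressing belief on the list has $|F|^2\le8k\varepsilon$ is at most $e^{k/25-k/6}\le1/8$, since $k\ge18$. Hence $\nu_{L,S}$ compresses $\rho$ with probability at least $3/4$.

*Step 3: reduction to low dimension.* Fix $\nu$ and $\rho$, and initially call every target in the support of $\rho$ unsettled. Perform $J$ rounds, stopping early if no target remains unsettled. Each round applies Step 2 to the current belief and to $\rho$ conditioned on the unsettled targets.

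If compression occurs, take a subspace that witnesses it. Settle every unsettled $f$ that has an element $v_f$ of this subspace within squared distance $100\varepsilon$, and record
$$c(f):=\mathbb E[\mu_L(f-v_f)\mid\text{current history}].$$
For targets that are never settled, put $v_f=0$ and $c(f)=0$. Each round multiplies the expected unsettled mass by at most $5/8$. Conditioning on the round in which $f$ is settled, we obtain
$$\mathbb E\sum_f\rho(f)\big(\mu_L(f)-c(f)-\mu_L(v_f)\big)^2\le100\,\varepsilon+D^2(5/8)^J\le101\,\varepsilon.\tag{4}$$

Regard $\mu_L$ as an element of $H:=L^2(\rho)$. Let $W\subseteq H$ consist of the functions $f\mapsto\lambda(v_f)$, where $\lambda$ is a linear functional on the span of all the $v_f$. The space $W$ is determined by the history and has dimension $w\le kJ$.

Replace $c$ by its component orthogonal to $W$, which leaves $c+W$ unchanged. Write $\mu_L=c+u+e$ with $u\in W$ and $e\perp W$. Then $\|u\|_H\le D$, and (4) gives $\mathbb E\|e\|_H^2\le101\varepsilon$.

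*Step 4: estimating $u$.* Condition on the history so far. If $w=0$ there is nothing to estimate. Otherwise, let $\psi_f\in W$ represent evaluation at $f$, so that $\sum_f\rho(f)\|\psi_f\|_H^2=w$. Starting from $u_0=0$, repeat the following $kJ^2$ times:

1. Draw $f$ with probability $\rho(f)\|\psi_f\|_H^2/w$.
2. Use $n$ evaluations to obtain an estimate $\hat\mu$ of $\mu_L(f)$ with conditional MSE at most $\varepsilon$.
3. Set $u_{t+1}:=u_t+\big(\hat\mu-c(f)-u_t(f)\big)\psi_f/\|\psi_f\|_H^2$.

With $\Delta_t:=u_t-u$, orthogonality gives
$$\|\Delta_{t+1}\|_H^2=\|\Delta_t\|_H^2-\frac{\Delta_t(f)^2}{\|\psi_f\|_H^2}+\frac{\big(e(f)+\hat\mu-\mu_L(f)\big)^2}{\|\psi_f\|_H^2}.$$
Taking expectations,
$$\mathbb E\|\Delta_{t+1}\|_H^2\le\Big(1-\frac1w\Big)\mathbb E\|\Delta_t\|_H^2+\frac{2\,\mathbb E\|e\|_H^2+2\varepsilon}{w}.$$
The final estimate $c+u_t$ has squared error $\|\Delta_t\|_H^2+\|e\|_H^2$. Iterating the recursion and removing the conditioning, its MSE is at most
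$$D^2e^{-J}+3\,\mathbb E\|e\|_H^2+2\varepsilon\le306\,\varepsilon.$$
The measure $\mathbb E[\pi_L\mid\text{history}]$ does at least as well. We have used at most $Jm+kJ^2n\le2knJ^2$ evaluations, none of which depends on the actual target. ■

### 3.3. Convergence Rates

**Corollary 2** *Suppose that $\tau(k)\le k^{\gamma+o(1)}$ for some $\gamma\in[0,1]$, or that the targets are bounded and $\gamma=0$. Suppose also that $A(N,G_N)\le N^{-\beta+o(1)}$ for some $\beta>\gamma$ and finite sets $G_N$ with $\log|G_N|\le N^{o(1)}$. Then $U(N)\le N^{-\alpha+o(1)}$, with $\alpha$ given by (1).*

**Proof** Fix $\beta'\in(\gamma,\beta)$ and set
$$n=\lceil\varepsilon^{-1/\beta'}\rceil,\qquad m=\lceil\varepsilon^{-1/(\beta'-\gamma)}\rceil,\qquad G=G_n\cup G_m,\qquad k=\lceil25m\log(1+|G|)\rceil.$$
Then $k=m^{1+o(1)}$, and Theorem 1 applies for all small $\varepsilon$. It gives MSE at most $306\varepsilon$ from $\varepsilon^{-1/\beta'-1/(\beta'-\gamma)-o(1)}$ evaluations. Since $U$ is nonincreasing, letting $\beta'\uparrow\beta$ completes the proof. ■

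Suppose, for example, that the best posterior approximation for bounded targets converges at the Monte Carlo rate. Then no target–aware method whose evaluation points have $N^{o(1)}$ bits can have an exponent above two. The rate $1/N^2$, which is the fastest in the analysis of adaptive TABI, is then a limit for all such algorithms.

**Remark 3** *The target–unaware algorithm need not know $\rho$. For fixed $\nu$ there are finitely many deterministic strategies, so the minimax theorem gives one randomized algorithm whose MSE under $\nu$ is at most $U(N,G)$ for every fixed $f\in\mathcal F$.*

### 3.4. Discussion

The two terms in $1/\alpha=1/\beta+1/(\beta-\gamma)$ have separate meanings. Estimating one direction costs about $\varepsilon^{-1/\beta}$ evaluations, and about $\varepsilon^{-1/(\beta-\gamma)}$ directions must be estimated.

The result also covers the relative error used by Rainforth et al. (2020), provided the likelihoods are uniformly bounded above and away from zero. In that case $\mu_L(f)$ is comparable to $\|f\|_{L^1(p)}$ for $f\ge0$, and we may take $\gamma=1$.

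Two limitations should be kept in mind. The target–aware algorithm must handle a whole ball of targets, because the proof gives it mixtures; an algorithm for one fixed target implies nothing about the others. Also, the conversion computes conditional means and covariances, and we make no claim about its running time.

### 3.5. Related Work

Work following TABI has developed coupled proposals (Branchini and Elvira, 2024) and zero-variance estimating equations (Owen, 2025). Beh and Morio (2026) find the best single proposal for several expectations. These results optimize within families of importance sampling estimators. Optimal rates over broader classes of algorithms are known for specific smoothness classes (Bakhvalov, 1959; Blanchet et al., 2023), and are attained by surrogates like the one in Section 3.1.

The closest work in aim is that of de Heide (2026). It computes the cost of not knowing the target in a Gaussian example where each observation helps with only one target, and notes that the argument does not cover shared information. Goal-oriented experimental design studies similar gaps in particular models (Jakeman et al., 2026). Goal-oriented finite element methods can also double a rate, through the different mechanism of solving a dual problem (Becker and Rannacher, 2001).

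The closest work in form is that of Krieg et al. (2024), who bound the largest possible gain in rate from adaptivity and randomization on convex classes. We ask the corresponding question for knowledge of the target, and know of no earlier general bound or matching separation.

Several of our tools are established ones. Counting possible sets of evaluations is standard in data structure lower bounds (Miltersen et al., 1998). Step 4 is the randomized Kaczmarz method (Strohmer and Vershynin, 2009; Needell, 2010), with the sampling weights of Cohen and Migliorati (2017).

## 4. Models Where Knowing the Target Helps Most

We now show that neither term in the formula for $1/\alpha$ can be reduced.

**Theorem 4** *Let $1<q\le\infty$ and $\beta\ge2$, and define $\gamma$ and $\alpha$ by (2) and (1). There exist a countable $\mathcal X$, a prior $p$ with full support, and a family $\mathcal L$ of likelihoods with values in $\{1/2,3/2\}$ and $\int L\,dp=1$, such that the following hold for the unit ball $\mathcal F$ of $L^q(p)$.*

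1. *A target–aware estimator making $N$ evaluations, in a set $G_N$ with $\log|G_N|=\mathcal O(\log^6N)$, has MSE at most $N^{-\beta+o(1)}$ uniformly over $L\in\mathcal L$ and $f\in\mathcal F$.*
2. *$U(N)=N^{-\alpha+o(1)}$.*

Taking $q=\infty$ and $\beta=2$ gives the separation between $1/N^2$ and $1/N$. Each evaluation returns a single bit, so the separation does not depend on hiding information in the digits of a real number. In what follows, constants may depend on $q$ and $\beta$.

### 4.1. Tables That Answer One Question at a Time

We need to store a vector so that any one signed sum of its entries is cheap to read, while reading many sums offers no saving.

**Lemma 5** *Let $k=2^\ell$ with $\ell\ge2$, let $1\le N\le k$, and let $R>0$. There is a randomized encoding of $z\in\mathbb R^k$ as a table of $\exp(\mathcal O(\ell^2))$ cells, with entries in $\mathbb R/R\mathbb Z$, such that:*

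1. *Any sum of at most $N$ terms $\pm z_j$ equals, modulo $R$, the sum of $Nk^{o(1)}$ cells whose positions depend only on the indices and signs.*
2. *For each set $S$ of at most $k^2$ cells, the joint law of their entries depends on $z$ only through its projection onto a subspace $Q_S$ of dimension at most $|S|/N$.*

**Proof** See Appendix A.1. ■

We call $N$ the *capacity* of the table. The construction uses cancelling masks on the wires of a circuit, as in garbled circuits and randomized encodings (Yao, 1986; Ishai and Kushilevitz, 2000). Its gates are unique-neighbor expanders (Sipser and Spielman, 1996). The dimension count is in the spirit of subspace designs (Guruswami and Kopparty, 2016).

### 4.2. The Model

The next lemma gives the required behavior at one scale. A hidden vector slightly biases a large set of random signs, called the *bulk*, and the remaining coordinates hold tables for that vector. Put $r:=\min(q,2)$. Inner products and norms on the bulk refer to its uniform probability measure.

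**Lemma 6** *For every large $\ell$, with $k=2^\ell$, there exist a set $\mathcal X_\ell$ of size $\exp(\mathcal O(\ell^2))$, a bulk $\mathcal B\subseteq\mathcal X_\ell$, and a family $\Xi_\ell\subseteq\{\pm1\}^{\mathcal X_\ell}$ with the following properties.*

*(a) A fixed set of at most $5k^3$ coordinates identifies $\xi\in\Xi_\ell$.*

*(b) Let $\|h\|_r\le1$, and let $N<k^4$ be a power of two. Then $\langle h,\xi\rangle$ can be estimated with MSE $\mathcal O(\ell^2N^{-\beta})$, for every $\xi\in\Xi_\ell$, by reading $Nk^{o(1)}$ coordinates. If $k>N^2$, then $\mathcal O(\ell)$ coordinates suffice.*

*(c) Let $\xi$ be uniform on $\Xi_\ell$. There is an independent, finitely supported random $h$ with $\|h\|_q\le1$ such that any algorithm that reads at most*
$$T_\ell:=\big\lfloor k^{2-\gamma/\beta}/(2\ell^2)\big\rfloor$$
*coordinates, all before seeing $h$, estimates $\langle h,\xi\rangle$ with MSE at least $k^{\gamma-\beta}/7$.*

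**Proof** See Appendix A.2. ■

**Proof of Theorem 4** Take the disjoint union of the levels $\mathcal X_\ell$, $\ell\ge\ell_0$, and give it a probability measure $p_0$ as follows. The bulk of level $\ell$ has mass $p_\ell\propto e^{-\sqrt\ell}$, spread uniformly. The other points of that level have positive masses with sum at most $k^{-2\beta r/(r-1)}$.

Let $\mathcal X$ consist of the pairs $(x,s)$ with $s=\pm1$, and define
$$p(x,s):=\frac{p_0(x)}2,\qquad L(x,s):=1+\frac{s\,\xi(x)}2,\tag{5}$$
where $\xi$ restricts to an arbitrary member of $\Xi_\ell$ on each level. Then $\int L\,dp=1$ and
$$\mu_L(f)=\int f\,dp+\sum_xp_0(x)\tilde f(x)\xi(x),\qquad\tilde f(x):=\frac{f(x,1)-f(x,-1)}4.$$
For $f\in\mathcal F$ we have $\|\tilde f\|_{L^r(p_0)}\le1$. By Hölder's inequality, a set of mass $a$ contributes at most $a^{1-1/r}$ to the sum. The bulk of level $\ell$ contributes $\langle h,\xi\rangle$, where $h=p_\ell\tilde f$ satisfies $\|h\|_r\le1$.

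For the first claim, let $N$ be a power of two, and treat the levels in three groups.

- Levels with $k^4\le N$ are computed exactly, using (a).
- On the remaining levels with $\ell\le\log^3N$, we estimate the bulk by (b) and ignore the other points. These contribute at most $k^{-2\beta}\le N^{-\beta/2}$ per level.
- Levels with $\ell>\log^3N$ are ignored. Together they contribute $\exp(-\Omega(\log^{3/2}N))$.

Adding root mean squared errors gives an MSE of $N^{-\beta+o(1)}$ from $N^{1+o(1)}$ evaluations, in a set of size $\exp(\mathcal O(\log^6N))$. Reparametrizing the budget proves the claim.

For the second claim, make $\xi$ uniform on level $\ell$ and fix it elsewhere. Take $f(x,s)=sh(x)$ on the bulk of that level and $f=0$ elsewhere, with $h$ as in (c). Then $f\in\mathcal F$ and $\mu_L(f)=p_\ell\langle h,\xi\rangle/2$, so
$$U(T_\ell)\ge p_\ell^2\,k^{\gamma-\beta}/28=T_\ell^{-\alpha-o(1)}.$$
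Since $T_{\ell+1}=\mathcal O(T_\ell)$, monotonicity gives $U(N)\ge N^{-\alpha-o(1)}$ for all $N$. Corollary 2 supplies the matching upper bound. ■

## 5. Targets That Depend on the Likelihood

Posterior approximations are often assessed by their largest MSE over bounded targets, for each posterior separately (Agapiou et al., 2017). This criterion allows the target to be tailored to $L$. Under it, the pipeline can be confined to the Monte Carlo rate even though every individual expectation is very easy to estimate.

**Theorem 7** *There is a model of the form (5), with bounded targets, such that:*

1. *A target–aware estimator making $N$ evaluations, in a set of size $\exp(\mathcal O(\log^6N))$, has MSE $\exp(-\Omega(\log^{3/2}N))$ uniformly over $L$ and $f$.*
2. *Every target–unaware algorithm making $N$ evaluations satisfies*
$$\sup_{L\in\mathcal L}\ \sup_{|f|\le1}\ \mathbb E\big[(\hat\pi(f)-\mu_L(f))^2\big]\ge N^{-1-o(1)}.$$

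**Proof** See Appendix A.3. ■

In this model $U(N)$ decays faster than every polynomial, by Corollary 2. The obstruction in Theorem 7 is that a single measure must respond linearly to all targets, including those correlated with the likelihood.

## 6. Conclusions

We have determined the largest gain in convergence rate that knowledge of the target can provide for $L^q$ targets with $q>1$ and target–aware exponents $\beta\ge2$. The setting counts likelihood evaluations at points with $N^{o(1)}$ bits, and takes the target to be independent of the likelihood. For bounded targets the largest gain is a doubling of the exponent. The upper bound on the gain holds for every norm ball of targets with bounded posterior expectations, whenever $\beta>\gamma$.

Sharpness for $q=1$ or $\beta<2$ is not addressed here. It would also be valuable to find a computationally efficient conversion, and to learn which models used in practice come close to the extremal gain.

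## Appendix A. Proofs

### A.1. Proof of Lemma 5

*An expanding gate.* Let $\Sigma$ be an alphabet of size $1024k^4$. We first find a map $B:\Sigma^\ell\to\Sigma^{8\ell}$ with the following property:

> (E) Every nonempty set of at most $k^2$ inputs has a member $u$ such that, for at least $4\ell$ indices $j$, no other member $u'$ has $B_j(u')=B_j(u)$.

Choose $B$ uniformly at random, and expose the $8\ell s$ output symbols of a set of $s\le k^2$ inputs one at a time. Each repeats an earlier symbol in the same coordinate with conditional probability at most $k^2/|\Sigma|$. If there are fewer than $2\ell s$ repeats, then fewer than $4\ell s$ symbols are non-unique, and (E) holds for this set. The probability that (E) fails for some set is therefore at most
$$\sum_{s\ge1}|\Sigma|^{\ell s}\,2^{8\ell s}\big(k^2/|\Sigma|\big)^{2\ell s}=\sum_{s\ge1}4^{-\ell s}<1.$$

*The circuit.* We define circuits $\mathcal C_t$ with $\ell^t$ input wires, each carrying a symbol of $\Sigma$. The circuit $\mathcal C_0$ is a single gate with one input and no output. In $\mathcal C_t$, the inputs enter $\ell^{t-1}$ top gates, each computing $B$. For $j=1,\dots,8\ell$, the $j$th outputs of these gates form the inputs of a separate copy of $\mathcal C_{t-1}$. Summing over the layers shows that $\mathcal C_t$ has at most $2(8\ell)^t$ gates.

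Take $t=\lceil\log N/\log\ell\rceil$, so that $\ell^t\ge N$ and $(8\ell)^t\le Nk^{o(1)}$.

*The table.* For each wire $e$ and symbol $u$, draw an independent uniform mask $\phi_e(u)\in\mathbb R/R\mathbb Z$. Label each symbol $u$ by a form $\lambda_u(z)\in\{0,\pm z_1,\dots,\pm z_k\}$, using every such form at least once. There are two kinds of cells.

- For each input wire $e$ and $u\in\Sigma$, a *source cell* holds $\lambda_u(z)+\phi_e(u)$.
- For each gate, with incoming wires $e_i$ and outgoing wires $e'_j$, and each input tuple $u$, a *gate cell* holds $\sum_j\phi_{e'_j}(B_j(u))-\sum_i\phi_{e_i}(u_i)$.

This gives $\exp(\mathcal O(\ell^2))$ cells. To read a signed sum, place the corresponding symbols on the input wires, evaluate the circuit, and add the matching cell of every source and gate. Each mask that occurs does so once with each sign. This proves the first claim.

*A dimension bound.* Treat the masks as formal real variables. For a set $S$ of at most $k^2$ gate cells of $\mathcal C_t$, let $Y$ be the space of linear combinations of these cells that involve only masks on input wires. We claim that
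$$\dim Y\le|S|/(4\ell)^t.\tag{6}$$
This is clear for $t=0$. For $t\ge1$, let $S_0$ be the cells of $S$ at top gates, let $S_j$ be those in the $j$th subcircuit, and let $Y_j$ be the corresponding space for $S_j$. For coefficients $w\in\mathbb R^{S_0}$, let $O_jw$ be the part of the resulting combination that involves the $j$th output wires. Put
$$W:=\{w:O_jw\in Y_j\text{ for all }j\}.$$
In any combination belonging to $Y$, the cells of $S_j$ must contribute exactly $-O_jw$. Hence $w\in W$, and $w$ determines the combination's value linearly. So $\dim Y\le\dim W$.

By applying (E) repeatedly at each gate, we can order $S_0$ so that every cell has at least $4\ell$ *private* indices $j$. By this we mean that its $j$th output mask appears in no later cell. Choose a basis of $W$ whose vectors have distinct first nonzero positions.

Fix $j$, and consider the basis vectors for which $j$ is private to the first nonzero position. Their images under $O_j$ are linearly independent, because in any nontrivial combination the mask of the earliest such position cannot cancel. Summing over $j$ and using induction,
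$$4\ell\dim W\le\sum_j\dim O_jW\le\sum_j\dim Y_j\le|S|/(4\ell)^{t-1}.$$
This proves (6).

*The second claim.* Write the entries of an arbitrary set $S$ of at most $k^2$ cells as $\mathbf Pz+\mathbf M\phi$ modulo $R$, where $\mathbf P$ and $\mathbf M$ are integer matrices. Define
$$Q_S:=\{\mathbf P^\top w:w\in\mathbb R^S,\ \mathbf M^\top w=0\}.$$
If $\mathbf M^\top w=0$, then the source masks $\sum_{e,u}w(e,u)\phi_e(u)$ are cancelled by gate cells, so this form lies in the space $Y$ for the gate cells of $S$. It determines the source coefficients, and hence $\mathbf P^\top w$, linearly. By (6), $\dim Q_S\le|S|/N$.

Finally, if $z-z'\perp Q_S$, then $\mathbf P(z-z')\perp\ker\mathbf M^\top$. Thus $\mathbf P(z-z')=\mathbf M\phi_0$ for some real vector $\phi_0$. Translating the masks by $\phi_0$ preserves their law, so $z$ and $z'$ give the same law on $S$. ■

### A.2. Proof of Lemma 6

Recall that $\gamma=2/r-1$. Set
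$$n:=k^{1-\gamma/\beta},\qquad\sigma:=k^{(1-\beta)/2},\qquad\eta:=k^{-2\beta},\qquad\Lambda:=\eta^{-1/(r-1)},\qquad\kappa:=\frac{\eta^2}{2\Lambda^2}.$$

*Step 1: a random string.* Draw $\theta\sim\mathcal N(0,I_k)$. The bulk consists of $k$ blocks $\mathcal B_j$, each with $\lceil k^3/\kappa^2\rceil$ points. For $x\in\mathcal B_j$, put $o_x:=\sigma\theta_j+g_x/\ell$ with $g_x\sim\mathcal N(0,1)$. Let $\xi(x)$ be a random sign whose mean is $o_x$ clipped to $[-1,1]$.

For each power of two $N\le k$ and each $\omega\in\{1,\dots,k\}$, form a table of capacity $N$ and modulus $R=k^3$ for
$$z^{N,\omega}:=\theta+\sqrt{v_N}\,g^{N,\omega},\qquad g^{N,\omega}\sim\mathcal N(0,I_k),\qquad v_N:=\begin{cases}n/N,&N<n,\\0,&N\ge n.\end{cases}$$
All sources of randomness are independent. The coordinates of $\xi$ outside the bulk record, as signs, the first $b:=\lceil(2\beta+5)\ell\rceil$ binary digits of each entry divided by $R$.

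Let $\mathcal T$ be the event that $\|\theta\|_\infty\le\ell$ and that each matrix $(g^{N,\omega})_{\omega\le k}$ has operator norm at most $3\sqrt k$. A standard Gaussian $k\times k$ matrix exceeds this norm with probability at most $e^{-k/2}$ (Davidson and Szarek, 2001). So $\mathbb P(\mathcal T^c)$ decays faster than any power of $k$.

On $\mathcal T$, each signed sum supported by a table has magnitude at most $4k^2<R/4$. It can therefore be recovered to within $k^2R2^{-b}\le\eta$ from $Nk^{o(1)}$ coordinates. Since $\sigma\ell\le1/4$ for large $\ell$, we also have on $\mathcal T$
$$\big|\mathbb E[\xi(x)\mid\theta]-\sigma\theta_j\big|\le\mathbb E\big(|g_x|/\ell-1/2\big)_+\le\eta,\qquad x\in\mathcal B_j.\tag{7}$$

*Step 2: few coordinates say little about $\theta$.* Fix a set $S$ of at most $T_\ell\le k^2$ coordinates. Reveal $o_x$ for each bulk point in $S$. For each table, also reveal the coordinates of $z^{N,\omega}$ in an orthonormal basis of the subspace that Lemma 5 assigns to the cells touched by $S$. Given these revealed variables, $\xi|_S$ is independent of $\theta$.

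Up to scaling, each revealed variable has the form $u\cdot\theta+\sqrt v\,g$, with $u$ a unit vector and with independent standard normal noises $g$. Such an observation reduces the trace of a Gaussian covariance $C\preceq I$ by
$$\frac{u^\top C^2u}{u^\top Cu+v}\le\frac1{1+v},$$
where $0/0$ is read as zero.

For a bulk point, this is at most $\ell^2\sigma^2\le\ell^2/n$. For a table of capacity $N$ it is at most $N/n$, and there is at most one observation per $N$ cells touched. The conditional covariance of $\theta$, which is nonrandom, thus has trace at least $k-\ell^2|S|/n\ge k/2$.

Now consider a deterministic adaptive algorithm that reads at most $T_\ell$ coordinates and outputs $\hat\theta$. The event that it reads exactly $S$, and its output on that event, are determined by $\xi|_S$. Summing over $S$ gives
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge k/2.\tag{8}$$

*Step 3: a finite family.* Draw $K:=2^{k^3}$ independent copies $(\theta^i,\xi^i)$ conditioned on $\mathcal T$. On the bulk, put $\zeta^i:=\xi^i-\mathbb E[\xi^i\mid\theta^i]$, so that $|\zeta^i|\le2$. With probability tending to one, the following hold.

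- (P1) For $i\ne i'$, we have $|\langle\zeta^i,\zeta^{i'}\rangle|\le\kappa$, and $\xi^i,\xi^{i'}$ differ on at least a quarter of the bulk.
- (P2) The average $\bar\xi^i_j$ of $\xi^i$ over $\mathcal B_j$ is within $\sigma/10$ of $\sigma\theta^i_j$.
- (P3) Every algorithm as in Step 2 satisfies $K^{-1}\sum_i\|\hat\theta(\xi^i)-\theta^i\|_2^2\ge k/4$.

To see (P1) and (P2), condition on the $\theta^i$. The bulk signs are then independent, with means in $[-1/2,1/2]$. By Hoeffding's inequality and (7), each requirement fails with probability $\exp(-\Omega(k^4))$. There are only $\exp(\mathcal O(k^3))$ requirements.

For (P3), consider the $\exp(\mathcal O(k^2\ell^2))$ events $E$ that specify the signs of at most $k^2$ coordinates. By Hoeffding's inequality, with probability tending to one, the sample means of all the variables $\mathbb 1_E$, $\theta_j\mathbb 1_E$ and $\theta_j^2\mathbb 1_E$ are within $4^{-k^2}$ of their means given $\mathcal T$.

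We may assume that $\hat\theta\in[-\ell,\ell]^k$, since clipping only reduces the sample risk. An algorithm has at most $2^{k^2}$ possible histories, each of which is such an event $E$. Its sample risk is therefore within $o(1)$ of its risk given $\mathcal T$. The latter is at least $k/2-o(1)$, by (8) and the Cauchy–Schwarz inequality on $\mathcal T^c$. This proves (P3).

Fix an outcome satisfying (P1)–(P3), and let $\Xi_\ell:=\{\xi^1,\dots,\xi^K\}$.

*Step 4: proofs of (a) and (c).* By (P1), a sample of $5k^3$ random bulk points fails to separate some pair with probability at most $K^2(3/4)^{5k^3}<1$. This proves (a).

Next take $\xi$ uniform on $\Xi_\ell$, and apply (P3) to $\hat\theta_j=\mathbb E[\bar\xi_j\mid\text{history}]/\sigma$. Together with (P2) and the triangle inequality, this gives
$$\sum_j\mathbb E\,\mathrm{Var}[\bar\xi_j\mid\text{history}]\ge\sigma^2k\,(1/2-1/10)^2\ge\sigma^2k/7.$$
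The same bound follows for randomized algorithms by conditioning on their random inputs.

If $q\ge2$, let $h$ equal an independent random sign on each block. The MSE is then at least $\sigma^2/(7k)$. If $q<2$, let $h=k^{1/q}\mathbb 1_{\mathcal B_j}$ with $j$ uniform. The MSE is then at least $\sigma^2k^{2/q-2}/7$. Both bounds equal $k^{\gamma-\beta}/7$, which proves (c).

*Step 5: proof of (b).* Let $\bar h$ be $h$ clipped at $\pm\Lambda$, so that $\|h-\bar h\|_1\le\Lambda^{1-r}=\eta$. Define the list $\mathcal I:=\{i:|\langle\bar h,\zeta^i\rangle|>\eta\}$. As in the Johnson bound, summing the listed $\zeta^i$ with appropriate signs and using (P1) gives
$$|\mathcal I|^2\eta^2\le\Lambda^2\big(4|\mathcal I|+|\mathcal I|^2\kappa\big).\tag{9}$$
Hence $|\mathcal I|\le8\Lambda^2/\eta^2=k^{\mathcal O(1)}$.

Read $\mathcal O(\ell)$ random bulk points. If they agree with some listed string $\xi^i$, output $\langle h,\xi^i\rangle$. By (P1), we can make the probability of a wrong match at most $\eta^2$, and a wrong match causes an error of at most two.

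If there is no match, then the true index is not listed. With $c_j:=\langle h,\mathbb 1_{\mathcal B_j}\rangle$, equation (7) then gives
$$|\langle h,\xi\rangle-\sigma\,c\cdot\theta|\le4\eta.$$
Since $\eta^2\le N^{-\beta}$, it remains to estimate $\sigma\,c\cdot\theta$, and we may assume $c\neq0$. In the usual norms on $\mathbb R^k$, Hölder's inequality gives $\|c\|_1\le1$ and $\|c\|_2^2\le\|c\|_r^2\le k^{\gamma-1}$. There are three cases.

*Case $k>N^2$.* Output zero. The squared error is at most $\ell^2k^{1-\beta}\le\ell^2N^{-\beta}$, because $\beta\ge2$.

*Case $N\le k\le N^2$.* Draw $N$ indices $j_s$ independently with probabilities $|c_j|/\|c\|_1$, and put
$$\tilde c:=\frac{\|c\|_1}N\sum_{s=1}^N\mathrm{sign}(c_{j_s})\,e_{j_s}.$$
Choose $\omega$ uniformly, and read $\sigma\,\tilde c\cdot z^{N,\omega}$ from its table. We have $\mathbb E\tilde c=c$ and $\mathbb E\|\tilde c\|_2^2\le k^{\gamma-1}+1/N$. By the bounds defining $\mathcal T$, the MSE is at most a constant times
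$$\frac{\ell^2\sigma^2}N+\sigma^2v_Nk^{\gamma-1}+\frac{\sigma^2v_N}N+\eta^2.$$
The first term is at most $\ell^2N^{-\beta}$, since $N\le k$. The middle two vanish unless $N<n$. In that case they are at most $n^{1-\beta}/N$ and $k^{2-\beta}/N^2$ respectively, and both are at most $N^{-\beta}$.

*Case $k<N<k^4$.* Expand $c$ to $b$ binary places, as a weighted sum of $b+1$ vectors in $\{0,\pm1\}^k$. Read their inner products with $\theta$ from a table of capacity $k$, for which $v_k=0$. This gives $c\cdot\theta$ to within $3\eta$ from $k^{1+o(1)}$ coordinates. ■

### A.3. Proof of Theorem 7

Let $k=2^\ell$ and $M=2^{\ell^2}$, with $\ell$ large. Take $\mathcal X_\ell$ to be the nonzero elements of the field with $M$ elements, all of them bulk. Let $\Xi_\ell$ consist of the $M^k$ strings
$$\xi(x)=(-1)^{\mathrm{Tr}(a_1x+a_2x^3+\dots+a_kx^{2k-1})},$$
where the $a_i$ are field elements and $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

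We use two classical facts about this dual BCH code (MacWilliams and Sloane, 1977). Any $2k$ coordinates of a uniformly chosen string are independent uniform signs. Also, by the Carlitz–Uchiyama bound, the sum of the displayed expression over the whole field has magnitude at most $(2k-2)\sqrt M$ unless all the $a_i$ vanish. Distinct strings therefore satisfy $|\langle\xi,\xi'\rangle|\le\kappa:=4k/\sqrt M$.

Assemble the levels as in (5), with $p_\ell\propto e^{-\sqrt\ell}$.

*Upper bound.* For $|h|\le1$, the argument of (9) shows that at most $1/\kappa$ strings have $|\langle h,\xi\rangle|>\sqrt{2\kappa}$. Test for these strings at $\mathcal O(\ell^2)$ random points. Return the corresponding inner product if one matches, and zero otherwise. This has MSE $\mathcal O(\kappa)$. As in Step 4 above, a fixed set of $5k\ell^2$ points identifies $\xi$ exactly.

Given a budget $N$, identify the levels with $k\le\sqrt N$, test the remaining levels with $\ell\le\log^3N$, and ignore the rest. For large $N$ this uses fewer than $N$ evaluations and has MSE $\exp(-\Omega(\log^{3/2}N))$.

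*Lower bound.* Take the first level with $k\ge N$. Make $\xi$ uniform on this level and fix it elsewhere. For targets $f(x,s)=sh(x)$ supported on the level, linearity gives
$$\hat\pi(f)-\mu_L(f)=\frac{p_\ell}2\sum_xd_xh(x),\qquad d_x=w_x-\frac{\xi(x)}{M-1},$$
where $w$ is determined by the algorithm's output.

Write the worst-case MSE as $p_\ell^2\delta^2/4$. Averaging over independent random signs $h(x)$ gives $\mathbb E\sum_xd_x^2\le\delta^2$. Taking $h=\xi$ gives $|\mathbb E\sum_xd_x\xi(x)|\le\delta$.

Let $S$ be the set of coordinates read. Given the history, every unread coordinate has mean zero, because $N+1\le2k$. Hence
$$\mathbb E\sum_xd_x\xi(x)=\mathbb E\sum_{x\in S}d_x\xi(x)-1+\frac{\mathbb E|S|}{M-1}\le\delta\sqrt N-\frac12.$$
It follows that $\delta(1+\sqrt N)\ge1/2$. The worst-case MSE is thus at least $p_\ell^2/(64N)=N^{-1-o(1)}$. ■
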